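# Gram–Schmidt preconditioners with O(log κ) parallel levels for reordered positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sequential levels a triangular preconditioner needs. Let $A$ be a real symmetric positive definite matrix with condition number $\kappa$. For every $m$, the unknowns can be reordered and grouped into at most $m$ levels so that Gram–Schmidt orthogonalization between levels, followed by diagonal scaling, leaves a condition number at most $2\kappa^{C/m}$. The constant $C$ is absolute, so the bound does not depend on the size of $A$. For $2\le K\le\kappa$, the worst-case number of levels needed to reach condition number $K$ is $\Theta(\log\kappa/\log K)$, and no triangular preconditioner does better. These are existence results, and the factors may be dense.

*Keywords:* Conjugate gradient method; Preconditioner; Gram–Schmidt orthogonalization; Level scheduling; Schur complement; Paving

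*AMS Subject Classifications:* 65F08; 65F25; 65F35; 15A60

## 1. Introduction

Let $A$ be a real symmetric positive definite (SPD) matrix of order $n$, with condition number $\kappa=\kappa(A)$. The conjugate gradient algorithm solves $Ax=b$ in $O(\sqrt\kappa)$ iterations per digit of accuracy [2]. One therefore applies it to

$$TAT^t\tilde x=Tb,\qquad x=T^t\tilde x,$$

with a preconditioner $T$ that makes $\kappa(TAT^t)$ small.

Two classical choices of $T$ are triangular: the inverse of an incomplete Cholesky factor, and an explicit approximate inverse factor [3, 4]. The sequential character of the first led Straubhaar [1] to a construction of the second kind. He observed that the $k$th Gram–Schmidt vector is determined by a system with the leading submatrix of order $k-1$, so that all columns can be computed independently. He also raised the question of how to choose the pattern of $T$. His block variant keeps the couplings inside each block and drops those between blocks. We consider the complementary patterns.

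A regular matrix $T$ *has $m$ levels* if there is an ordered partition $\mathcal L_1,\dots,\mathcal L_m$ of $\{1,\dots,n\}$ such that an off-diagonal coefficient $T_{ik}$ vanishes unless $k$ lies in an earlier set than $i$. Then $T$ is triangular after a permutation, and $T^{-1}$ has the same levels. A system with either matrix is solved in $m$ parallel stages. Level scheduling and multicolour orderings seek a small $m$, often at the price of slower convergence [2, 5].

We determine this price in the worst case. For every SPD matrix and every $m$, a suitable partition into at most $m$ levels gives

$$\kappa(TAT^t)\le 2\kappa^{C/m}. \tag{1}$$

For $0<\varepsilon\le1$, the value $1+\varepsilon$ is reached with $C\varepsilon^{-2}\log^C(3/\varepsilon)\log(2\kappa)$ levels. A lower bound for all triangular preconditioners shows that the exponent in (1) is optimal up to the constant. For $\kappa\ge2$, the second count is optimal up to the power of $\log(3/\varepsilon)$. The partition depends on $A$, and we do not bound the fill or the construction time.

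For diagonally dominant matrices, Lee, Peng and Spielman [6] repeatedly eliminate strongly dominant subsets (see also [7]). This gives $O(\log n)$ levels, and they also obtain sparse factors. For general matrices, the theorem of Bourgain and Tzafriri [8, 9] provides one well-conditioned subset. The solution of the Kadison–Singer problem [10, 11] provides a *paving*, that is, a partition whose principal submatrices are nearly diagonal.

Paving alone does not give (1). For $A=I+\mathbf 1\mathbf 1^t$, a partition into well-conditioned principal submatrices needs a number of sets proportional to $\kappa$. We must instead control Schur complements, each of which depends on all the preceding levels. We have not found a logarithmic bound for general SPD matrices in the literature.

Our proof builds the ordering from both ends, using $A$ for the first levels and $A^{-1}$ for the last ones. The main step shows that a bounded number of levels brings progress to *every* remaining index. This is what removes the dependence on $n$.

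Section 2 describes the preconditioner, and sections 3 and 4 explain how levels are chosen. The upper bounds are proved in sections 5 and 6, and the lower bound in section 7.

We write $(.|.)$ for the usual inner product, $\|.\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line. "Bounded" means bounded by an absolute constant.

## 2. Conjugate Gram–Schmidt algorithm by levels

Fix an ordered partition and set $\mathcal P_j=\mathcal L_1\cup\dots\cup\mathcal L_{j-1}$. Each canonical vector $e_k$ is $A$-orthogonalized against the earlier levels only.

**LEVEL CGS algorithm**

For all $j$ and all $k\in\mathcal L_j$, independently:

1. Solve $A_{\mathcal P_j\mathcal P_j}\,y=-A_{\mathcal P_j k}$.
2. Let $z_k$ equal $y$ on $\mathcal P_j$, $1$ at $k$, and $0$ elsewhere.
3. Set $p_k=(z_k|Az_k)$.

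Only $m-1$ different system matrices occur. When the levels are singletons, this is the exact Gram–Schmidt process.

### 2.1 Obtaining a preconditioner

Set $Z=(z_1,\dots,z_n)$, $D=\operatorname{diag}(p_1,\dots,p_n)$ and

$$T=D^{-1/2}Z^t. \tag{2}$$

This is also the factor of [4] for the pattern defined by the levels. The *pivots* of the partition are

$$S_j=A_{\mathcal L_j\mathcal L_j}-A_{\mathcal L_j\mathcal P_j}A_{\mathcal P_j\mathcal P_j}^{-1}A_{\mathcal P_j\mathcal L_j}.$$

If $A$ is the Gram matrix of $v_1,\dots,v_n$, then $S_j$ is the Gram matrix of the $v_k$, $k\in\mathcal L_j$, after the span of the earlier vectors has been projected out.

For an SPD matrix $S$, let $\widehat S$ be its symmetric scaling to unit diagonal. Let $\kappa^*(S)$ be the infimum of $\kappa(\Delta S\Delta)$ over regular diagonal matrices $\Delta$.

**LEMMA 2.1**

(i) *The matrix (2) has the given levels, and $TAT^t=\bigoplus_j\widehat S_j$. If $\kappa^*(S_j)\le K$ for all $j$, the spectrum of $TAT^t$ lies in $[1/K,K]$.*

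(ii) *Every regular $T$ with these levels satisfies $\kappa(TAT^t)\ge\max_j\kappa^*(S_j)$.*

(iii) *The pivots of $A^{-1}$ for the reversed order of levels are the matrices $S_j^{-1}$.*

*Proof* We have $Z^tAZ=\bigoplus S_j$. If $\Delta S\Delta$ has its spectrum in $[a,b]$, its diagonal coefficients lie there too. Hence $\widehat S$ has its spectrum in $[a/b,b/a]$, which gives (i).

In (ii), the pivots of $TAT^t$ are diagonal scalings of the $S_j$. The eigenvalues of a pivot lie between the extreme eigenvalues of the whole matrix.

Finally, (iii) follows from $A^{-1}=Z(\bigoplus S_j^{-1})Z^t$. ■

## 3. Choosing one level

We use two known theorems. The first is due to Marcus, Spielman and Srivastava [10] for matrices of rank one, and to M. Cohen and Brändén for arbitrary rank.

**THEOREM 3.1** [12] *Let $X_i\succeq0$ be finitely many matrices with $\sum X_i\preceq I$ and $\operatorname{Tr}X_i\le\delta$. The indices can be split into two parts, each with sum $\preceq(1/\sqrt2+\sqrt\delta)^2I$.*

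The usual statement assumes $\sum X_i=I$. One reduces to it by adding small matrices of rank one.

**THEOREM 3.2** [11] *Let $E$ be symmetric with zero diagonal, and let $0<\varepsilon\le1$. The indices can be partitioned into at most $C\varepsilon^{-2}$ classes $J$ with $\|E_{JJ}\|\le\varepsilon\|E\|$.*

The next lemma is a Lyapunov-type statement in the manner of Akemann and Weaver [13].

**LEMMA 3.3** *Let $X_i\succeq0$, $\operatorname{Tr}X_i\le\delta$, $p_i\in[0,1]$ and $X=\sum p_iX_i$. There is a set $J$ with*

$$\tfrac12X-C\delta I\preceq\sum_{j\in J}X_j\preceq2X+C\delta I.$$

*The same $J$ can serve two families of matrices, each with its own $\delta$.*

*Proof* We start with a halving step. Let $W_i\succeq0$ have traces at most $t^3\le1$ and sum $W\preceq2I$. Apply Theorem 3.1 to $(W+tI)^{-1/2}W_i(W+tI)^{-1/2}$. On each part, the sum of the $W_i$ is

$$\preceq(\tfrac12+3t)(W+tI)\preceq\tfrac12W+10tI.$$

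The two sums therefore differ by at most $20t$ in norm.

Now let $\delta=1$. For a large constant $\lambda$, put $R=X+\lambda I$ and $\widetilde X_i=R^{-1/2}X_iR^{-1/2}$. Round the $p_i$ to multiples of $2^{-q}$, with $q$ so large that $\sum p_i\widetilde X_i$ changes by at most $1/4$.

For $k=q,\dots,1$, take the indices for which $p_i$ is an odd multiple of $2^{-k}$. Apply the halving step to their matrices $2^{-k}\widetilde X_i$. Add $2^{-k}$ to $p_i$ on one part and subtract it on the other. The total change is at most

$$20\sum_{k\ge1}(2^{-k}/\lambda)^{1/3}\le\tfrac14.$$

In particular, the hypothesis $W\preceq2I$ holds throughout. The final $p$ is the indicator of a set $J$ with $-R/2\preceq\sum_JX_j-X\preceq R/2$.

For two families, use the direct sums $X_i/\delta\oplus X_i'/\delta'$. ■

Fix $\varepsilon_0=1/100$. Non-zero vectors are called *almost orthogonal* if their Gram matrix $G$ satisfies $\|\widehat G-I\|\le\varepsilon_0$. We now require the selected vectors to be almost orthogonal. Related selector theorems are given in [14].

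**LEMMA 3.4** *Let $u_i$ be unit vectors and $w_i>0$, with $\sum w_iu_iu_i^t\preceq I$. Let $\Pi$ be an orthogonal projector such that $x_i=\Pi u_i$ satisfies $\|x_i\|^2\ge1/2$ for all $i$. Let $X_i\succeq0$ and $\operatorname{Tr}X_i\le\delta$. There is a set $F$ such that $(x_j)_{j\in F}$ is almost orthogonal, $\sum_Fu_ju_j^t\preceq CI$, and*

$$\sum_{j\in F}X_j\succeq c\sum_iw_iX_i-C\delta I. \tag{3}$$

*The same $F$ can serve two families, each with its own $\delta$.*

*Proof* By scaling and taking direct sums, it suffices to treat one family with $\delta=1$. Write $X(F)=\sum_FX_j$.

Since $w_i\le1$, Lemma 3.3 applies with $p_i=w_i$ to the families $X_i$ and $u_iu_i^t$. It gives a set $J$ satisfying (3) and $\sum_Ju_ju_j^t\preceq CI$. The Gram matrix $G$ of the vectors $x_j/\|x_j\|$, $j\in J$, has norm at most an absolute constant $b$. By Theorem 3.2, $J$ splits into a bounded number $r$ of classes on which $\|G-I\|\le\varepsilon_0/2$.

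Say that $F'\subset F$ *represents* $F$ if $X(F')\succeq cX(F)-CI$. We claim that any two disjoint sets $F,B\subset J$ have representing subsets $F',B'$ with

$$\|G_{F'B'}\|\le\varepsilon_0/(2r). \tag{4}$$

Let $\theta$ be a small constant. Apply Lemma 3.3 on $F$, with $p_l=\theta$, to the families $X_l$ and $\sum_{j\in B}G_{jl}^2X_j$. The second family has traces at most $b$ and sum $\preceq bX(B)$. We obtain a representing set $F'$ such that

$$\sum_{j\in B}d_jX_j\preceq2\theta bX(B)+CbI,\qquad d_j=\sum_{l\in F'}G_{jl}^2.$$

Consequently, $B_0=\{j\in B: d_j\le4\theta b\}$ represents $B$.

Apply Lemma 3.3 on $B_0$, again with $p_j=\theta$, to $X_j$ and $G_{F'j}G_{F'j}^t$. The latter matrices have traces $d_j$ and sum $\preceq b^2I$. We obtain a representing set $B'$ with $\|G_{F'B'}\|^2\le2\theta b^2+4C\theta b$. This proves (4) for small $\theta$.

Start with the first class as $F$. Take each further class in turn as $B$, and replace $F$ by $F'\cup B'$. Each replacement adds at most $\varepsilon_0/(2r)$ to the bound on $\|G_{FF}-I\|$. Since $r$ is bounded, the final $F$ represents $J$. ■

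## 4. Choosing levels from both ends

A *system* on a finite set $V$ consists of unit vectors $u_i$, weights $w_i>0$ and a subspace $\mathcal E$, with

$$\sum_{i\in V}w_iu_iu_i^t\preceq I. \tag{5}$$

Let $\Pi$ be the orthogonal projector onto $\mathcal E^\perp$, and put

$$x_i=\Pi u_i,\qquad h_i=u_i-x_i,\qquad M_Y=\sum_{i\in Y}w_ix_ix_i^t.$$

Consider two systems on the same $V$, the second marked by primes. No relation between them is assumed.

A *forward step* takes a possibly empty set $F$ of remaining indices such that

$$(x_j)_{j\in F}\text{ is almost orthogonal},\qquad \|x_j\|^2\ge1/\Gamma\ \ (j\in F),\qquad \sum_{j\in F}u_ju_j^t\preceq\Gamma I. \tag{6}$$

It removes these indices and adds the vectors $u_j$, $j\in F$, to $\mathcal E$. A *backward step* does the same in the primed system. The vectors $u_i$ and the weights never change, whereas $x_i$, $h_i$ and $M_Y$ refer to the current $\mathcal E$.

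An index is *active* if it has not been removed and $\|h_i\|^2,\|h_i'\|^2\le\gamma$. An index that ceases to be active never becomes active again.

**PROPOSITION 4.1** *There are absolute constants $\Gamma$, $\gamma$ and $N$ with the following property. For any two systems, at most $N$ steps lead to a state in which the active indices are covered by two sets $Y,Y'$ with $\|M_Y\|\le1/64$ and $\|M'_{Y'}\|\le1/64$.*

The constants $\Gamma$ (large) and $\gamma$ (small) are fixed last, and no other constant in this section depends on them. In the lemmas below, the set called $Y$ consists of active indices. After each step it is replaced by its active part $Y^+$.

Two estimates will be used repeatedly. For a forward step, put $d_i=\sum_{j\in F}(x_i|x_j)^2$, computed before the step. Since $\sum_Fx_jx_j^t\preceq2I$, the number $d_i$ is at most twice the increase of $\|h_i\|^2$. Thus $d_i\le2$ for all $i$, and $d_i\le2\gamma$ on $Y^+$. For matrices $H_i\succeq0$ and $H(Y)=\sum_Yw_iH_i$, we obtain

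$$\sum_{i\in Y}w_id_iH_i\preceq2\gamma H(Y)+2\bigl(H(Y)-H(Y^+)\bigr). \tag{7}$$

The same holds, with primes, for a backward step.

The second estimate is Schur's test. For $b_{ij}\ge0$ and positive weights $w_i,\omega_j$,

$$\bigl\|(\sqrt{w_i\omega_j}\,b_{ij})\bigr\|^2\le\Bigl(\max_i\sum_j\omega_jb_{ij}\Bigr)\Bigl(\max_j\sum_iw_ib_{ij}\Bigr). \tag{8}$$

### 4.1 Weakly correlated sets

Let $\xi_i=u_i\otimes u_i$, and define

$$\tau(Y)=\Bigl\|\sum_{i\in Y}w_i\xi_i\xi_i^t\Bigr\|=\Bigl\|\bigl(\sqrt{w_iw_j}\,(u_i|u_j)^2\bigr)_{i,j\in Y}\Bigr\|.$$

By (5) and (8), $\tau(Y)\le1$. Put $\mu_0=1/256$.

**LEMMA 4.2** *There is an absolute constant $\tau_0\in(0,1)$ such that, if $\tau(Y)\le\tau_0$, a bounded number of forward steps gives $\|M_Y\|\le\mu_0$.*

*Proof* Write $M=M_Y$ and suppose $\mu=\|M\|>\mu_0$. We show that one step decreases the norm by an absolute constant $\epsilon$.

Let $k_{ij}=(x_i|x_j)^2$. Since $x_i\otimes x_i=(\Pi\otimes\Pi)\xi_i$, the matrix $(\sqrt{w_iw_j}\,k_{ij})_{i,j\in Y}$ has norm at most $\tau_0$. Testing it on $(\sqrt{w_i})_{i\in B}$ shows that every non-empty $B\subset Y$ contains an index $j$ with $\sum_{i\in B}w_ik_{ij}\le\tau_0$. We can therefore number $Y$ so that

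$$\sum_{i\ge j}w_ik_{ij}\le\tau_0\quad\text{for all }j\in Y.$$

For a small constant $\eta$, let $Y_0=\{i\in Y:(x_i|Mx_i)\le\eta\}$ and $Y_1=Y\setminus Y_0$. Consider the two families

$$X_j=\sum_{i\ge j}w_ik_{ij}x_ix_i^t,\qquad \widetilde X_j=\begin{cases}Mx_jx_j^tM,&j\in Y_0,\\0,&j\in Y_1.\end{cases}$$

Their traces are at most $\tau_0$ and $\eta$, respectively. Since $(x_i|Mx_i)=\sum_jw_jk_{ij}$,

$$\sum_jw_jX_j\succeq(\eta-\tau_0)M_{Y_1},\qquad\sum_jw_j\widetilde X_j=MM_{Y_0}M.$$

Make the forward step $F$ that Lemma 3.4 provides for these families. Suppose that the new matrix has a unit eigenvector $y$ with eigenvalue at least $\mu-\epsilon>0$. Then $y$ is orthogonal to the new $\mathcal E$. In terms of the vectors before the step,

$$(y|x_j)=0\ \ (j\in F),\qquad (y|(M-M_{Y^+})y)\le\epsilon,\qquad\|\mu y-My\|^2\le\epsilon.$$

Inequality (3) for $X_j$, together with (7) for $H_i=x_ix_i^t$, gives

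$$c(\eta-\tau_0)(y|M_{Y_1}y)\le C\tau_0+2\gamma+2\epsilon. \tag{9}$$

Inequality (3) for $\widetilde X_j$ gives

$$c\|M_{Y_0}^{1/2}My\|^2-C\eta\le\sum_{j\in F}(x_j|My-\mu y)^2\le2\epsilon,$$

and hence

$$\mu_0\|M_{Y_0}^{1/2}y\|\le\sqrt{(C\eta+2\epsilon)/c}+\sqrt\epsilon. \tag{10}$$

Choose $\eta$ small, and then $\tau_0$ and $\epsilon<\mu_0/2$ much smaller. For all sufficiently small $\gamma$, (9) and (10) bound both $(y|M_{Y_0}y)$ and $(y|M_{Y_1}y)$ by $\mu_0/4$. This contradicts $(y|My)\ge\mu-\epsilon>\mu_0/2$. ■

### 4.2 Thinning a set by backward steps

Put $\eta_1=\tau_0^2/4$. To *trim* $Y$ is to transfer from $Y$ to a reserve $W$, one at a time and as long as possible, an index $i$ with

$$\sum_{j\in Y}w_j'(u_i'|u_j')^2\le\eta_1.$$

Suppose that $W$ starts empty and that $Y$ only shrinks. Number $W$ in order of arrival. Then $\sum_{j\in W,\,j\ge i}w'_j(u'_i|u'_j)^2\le\eta_1$ for every $i\in W$. Apply (5) and (8) to the two triangular parts of the matrix defining $\tau'(W)$. However often $Y$ is trimmed, we get

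$$\tau'(W)\le2\sqrt{\eta_1}=\tau_0. \tag{11}$$

**LEMMA 4.3** *Let $H_i\succeq0$, $\operatorname{Tr}H_i\le\delta\le1$, and $H(Y)=\sum_Yw_i'H_i\preceq2I$. By trimming and by $O(\log(2/\delta))$ backward steps, which remove only indices of $Y$, one obtains $\|H(Y)\|\le C_1\delta$. Here $C_1\ge1$ is absolute.*

*Proof* Trim $Y$. For $i\in Y$ and $\gamma\le\eta_1/4$, (5) gives

$$\sum_{j\in Y}w_j'(x_i'|x_j')^2=\sum_{j\in Y}w_j'(u_i'-h_i'|u_j')^2\ge(\sqrt{\eta_1}-\sqrt\gamma)^2\ge\eta_1/4.$$

The matrices $X_j=\sum_{i\in Y}w_i'(x_i'|x_j')^2H_i$ therefore satisfy $\sum_Yw_j'X_j\succeq(\eta_1/4)H(Y)$. Their traces are at most $\delta$.

Make the backward step given by Lemma 3.4 on $Y$. By (3) and (7), for small $\gamma$,

$$H(Y^+)\preceq(1-c\eta_1/16)H(Y)+C\delta I.$$

Repeating the trimming and the step proves the lemma. ■

### 4.3 Combining the two ends

Vectors that are almost orthogonal can become dependent after a projection, even when each loses very little length. The backward steps allow us to leave out enough of them to restore almost orthogonality.

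**LEMMA 4.4** *Let $V_1$ be a set of active indices with $w_i\le w_i'$. After a bounded number of steps, its active part is covered by sets $J_0,Y,W$ with*

$$\|M_{J_0}\|\le\mu_0,\qquad\tau(Y)\le\tau_0,\qquad\tau'(W)\le\tau_0.$$

*Proof* The proof has three parts.

*(a) A sample.* With the constant $C$ of Lemma 3.3, choose $\alpha\ge2$ such that $2C/\alpha\le\tau_0^2/2$. Put $\beta_0=2\alpha+C$. Call $i\in V_1$ *light* if $w_i\le\mu_0/\beta_0$, and *heavy* otherwise.

Apply Lemma 3.3 to the light indices, with $p_i=\alpha w_i$ and the families $u_iu_i^t$ and $\xi_i\xi_i^t$. The resulting set $J_0$ satisfies $\sum_{J_0}u_ju_j^t\preceq\beta_0I$. Hence $\|M_{J_0}\|\le\mu_0$ at all times.

Start with $Y=V_1\setminus J_0$ and an empty reserve $W$. Let $J$ consist of $J_0$ and the heavy indices currently in $Y$. With $\beta=\beta_0+\beta_0/\mu_0$, we have at all times

$$\sum_{j\in J}u_ju_j^t\preceq\beta I,\qquad\sum_{i\in Y}w_i\xi_i\xi_i^t\preceq\frac{\tau_0^2}{2}I+\sum_{j\in J}\xi_j\xi_j^t. \tag{12}$$

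*(b) Treatment of the sample.* Put $\sigma=\tau_0^2/(50\beta)$ and $\gamma_1=\varepsilon_0\sigma/(8C_1\beta)$. Call $j\in J$ *pending* if

$$\|x_j\|^2>\sigma\quad\text{and}\quad\nu_j:=\sum_{i\in Y}w_i(u_i|u_j)^2>\sigma.$$

The set of pending indices only shrinks. Backward steps will use only indices of $Y$, and a forward step makes $x_j=0$ for the indices it removes. A pending index has therefore not been removed.

A *sweep* begins by recording $y_j=x_j/\|x_j\|$ for all pending $j$. Their Gram matrix $G$ has norm at most $\beta/\sigma$. By Theorem 3.2, the pending indices split into a bounded number of classes on which $\|G-I\|\le\varepsilon_0/4$. We treat these classes in turn.

When a class is reached, put $f_j=(I-\Pi)y_j$, with the current $\Pi$. Let $B$ be the set of its pending indices with $\|f_j\|^2\le\gamma_1$. For $i\in Y$, define

$$H_i=\frac{w_i}{w_i'}\sum_{j\in B}(u_i|u_j)^2f_jf_j^t.$$

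Since $w_i\le w_i'$, we have $\operatorname{Tr}H_i\le\beta\gamma_1$. Since $\nu_j\le1$, we also have

$$H(Y)=\sum_{i\in Y}w_i'H_i=\sum_{j\in B}\nu_jf_jf_j^t\preceq2I.$$

Apply Lemma 4.3, which does not change $\Pi$. Let $F$ be the set of indices of $B$ that are still pending. They satisfy $\nu_j>\sigma$, so

$$\Bigl\|\sum_{j\in F}f_jf_j^t\Bigr\|\le C_1\beta\gamma_1/\sigma=\varepsilon_0/8.$$

The Gram matrix of $(\Pi y_j)_{j\in F}$ is $G_{FF}$ minus the Gram matrix of the $f_j$. Its diagonal is at least $1-\varepsilon_0/8$, and its off-diagonal part has norm at most $3\varepsilon_0/8$. The current $x_j$ is a multiple of $\Pi y_j$, so (6) holds when $\Gamma\ge\max(\beta,1/\sigma)$. We make the forward step $F$ and pass to the next class.

An index that is still pending after the sweep had $\|f_j\|^2>\gamma_1$. Its value $\|x_j\|^2$ has thus been multiplied by at most $1-\gamma_1$. After $\lceil\gamma_1^{-1}\log(1/\sigma)\rceil$ sweeps, no index is pending. The total number of steps is bounded, and $W$ satisfies (11).

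*(c) The bound on $\tau(Y)$.* For $j\in J$, let $s_j=x_j$ if $\|x_j\|^2\le\sigma$, and $s_j=u_j$ otherwise. In both cases $\sum_Yw_i(u_i|s_j)^2\le\sigma$. The identity $(u_i|u_j)=(h_i|u_j)+(u_i|x_j)$ gives

$$(u_i|u_j)^2\le2(h_i|u_j)^2+2(u_i|s_j)^2\qquad(i\in Y,\ j\in J).$$

By (5) and (12),

$$\sum_{j\in J}(h_i|u_j)^2\le\beta\gamma,\qquad\sum_{i\in Y}w_i(h_i|u_j)^2\le1,\qquad\sum_{j\in J}(u_i|s_j)^2\le2\beta.$$

Take $\gamma\le\sigma$. By (8), the matrix $R=(\sqrt{w_i}\,(u_i|u_j)^2)_{i\in Y,\,j\in J}$ satisfies

$$\|R\|\le2\sqrt{\beta\gamma}+2\sqrt{2\beta\sigma}\le5\sqrt{\beta\sigma}.$$

Let $Q$ have the columns $\sqrt{w_i}\,\xi_i$, $i\in Y$. Multiplying the second inequality of (12) by $Q^t$ and $Q$ gives

$$(Q^tQ)^2\preceq\tfrac12\tau_0^2\,Q^tQ+RR^t.$$

Since $\|Q^tQ\|=\tau(Y)\le1$, it follows that $\tau(Y)^2\le\tau_0^2/2+25\beta\sigma=\tau_0^2$. ■

*Proof of Proposition 4.1* Apply Lemma 4.4 to the active indices with $w_i\le w_i'$. Then apply Lemma 4.2 to $Y$, and its primed version to the active part of $W$. Treat the indices with $w_i>w_i'$ that are still active in the same way, with the two systems exchanged.

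Later steps cannot increase the norms already obtained. The active indices are now covered by three sets with $\|M\|\le\mu_0$ and three sets with $\|M'\|\le\mu_0$. Since $3\mu_0<1/64$, their two unions have the required properties. ■

## 5. Theoretical results

**THEOREM 5.1** *Every SPD matrix with condition number $\kappa$ has an ordered partition into at most $C\log(2\kappa)$ levels with $\kappa^*(S_j)\le101/99$ for all $j$. For this partition, the preconditioner (2) satisfies $\kappa(TAT^t)<1.05$.*

*Proof* Let $v_i$ and $v_i'$ have the Gram matrices $A$ and $A^{-1}$. We proceed in rounds. The subspace $\mathcal E$ is spanned by the $v_j$ removed in forward steps, and $\mathcal E'$ by the $v'_j$ removed in backward steps.

For the remaining indices, we maintain vectors $g_i$ and positive numbers $U_i$ such that

$$g_i-v_i\in\mathcal E,\qquad\sum_ig_ig_i^t/U_i\preceq I, \tag{13}$$

and likewise with primes. Initially $g_i=v_i$, $g_i'=v_i'$, $U_i=\lambda_{\max}(A)$ and $U_i'=1/\lambda_{\min}(A)$.

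A round applies Proposition 4.1 to $u_i=g_i/\|g_i\|$, $w_i=\|g_i\|^2/U_i$ and their primed counterparts. With the resulting $\Pi$ and $Y$, we then update

$$g_i\leftarrow\Bigl(\Pi+\tfrac18(I-\Pi)\Bigr)g_i,\qquad U_i\leftarrow\begin{cases}U_i/8,&i\in Y,\\2U_i,&i\notin Y,\end{cases} \tag{14}$$

and likewise with primes. The component in $\mathcal E$ is shrunk rather than discarded because it is needed in section 6.1.

With the new $g_i$ and the old $U_i$, the sum in (13) over $Y$ has norm at most $(1/8+1/8)^2=1/16$. The whole sum has norm at most $1$. With the new $U_i$, the norm is therefore at most $8/16+1/2$, so (13) is preserved.

Choose a constant $q$ with $(1-\gamma/2)^q\le1/16$, and set

$$\Phi_i=U_iU_i'\bigl(\|g_i\|^2\|g_i'\|^2\bigr)^q.$$

The norms of $g_i$ and $g_i'$ never increase. If $i$ is active at the end of the round, $U_iU_i'$ is multiplied by at most $1/4$. If $i$ remains but is not active, $U_iU_i'$ is multiplied by at most $4$, and $\|g_i\|^2\|g_i'\|^2$ by at most $1-\gamma/2$. Thus every round divides every remaining $\Phi_i$ by at least $4$.

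Initially $\Phi_i\le\kappa^{q+1}$. As long as $i$ remains,

$$U_i\ge\|g_i\|^2\ge\|\Pi v_i\|^2\ge\lambda_{\min}(A),\qquad U_i'\ge\|g_i'\|^2\ge1/\lambda_{\max}(A),$$

so $\Phi_i\ge\kappa^{-(q+1)}$. All indices are therefore removed within $(q+1)\log_2\kappa+1$ rounds.

As levels, take the forward sets in the order in which they were chosen, followed by the backward sets in reverse order. The pivot of a forward set is the Gram matrix of its vectors $\Pi v_j=\Pi g_j$ just before its step. These vectors are almost orthogonal. By Lemma 2.1(iii), the same holds for the inverse of the pivot of a backward set. Hence $\kappa^*(S_j)\le101/99$ for all $j$, and Lemma 2.1(i) completes the proof. ■

## 6. Variants

### 6.1 Block treatment

Merging consecutive levels gives a bound for any prescribed number of levels.

**THEOREM 6.1** *For every SPD matrix $A$ and every integer $m\ge1$, there is an ordered partition into at most $m$ levels for which (2) satisfies $\kappa(TAT^t)\le2\kappa(A)^{C/m}$.*

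*Proof* In the preceding construction, add empty steps so that each round has exactly $N$ steps of each kind. Let $F_1,\dots,F_{m_0}$ be the forward sets, so that $m_0\le C\log(2\kappa)$.

Let $P_a$ be the orthogonal projector onto the orthogonal increment of $\mathcal E$ at step $a$. Let $V_b$ have the columns $v_j/\|g_j\|$, $j\in F_b$, where $g_j$ is taken at step $b$. At most $b-a$ updates (14) occur between steps $a\le b$. Hence (6) gives

$$\|P_aV_b\|\le8^{b-a}\sqrt\Gamma\quad(a\le b),\qquad P_aV_b=0\quad(a>b),$$

and $\|P_bV_by\|\ge(2\Gamma)^{-1/2}\|y\|$ for all $y$.

Merge $t$ consecutive forward sets. Up to diagonal scaling, their pivot is $B^tB$, where $B=(P_aV_b)$ and $a,b$ run over these sets. In orthonormal bases of the ranges of the $P_a$, the matrix $B$ is square and block upper triangular.

Conjugating $B$ by $\operatorname{diag}(8^aI)$ makes all its blocks bounded, and its diagonal blocks have bounded inverses. Back substitution then gives $\|B\|\,\|B^{-1}\|\le e^{Ct}$. The merged pivot thus has $\kappa^*\le e^{Ct}$. By Lemma 2.1(iii), the same holds for backward sets.

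If $2\le m<2m_0$, take $t=\lceil m_0/\lfloor m/2\rfloor\rceil\le5m_0/m$. This gives at most $m$ levels and $\kappa(TAT^t)\le(2\kappa)^{C_2/m}$, with an absolute constant $C_2\ge2$. If $m\ge2m_0$, use Theorem 5.1.

For $m\ge C_2$, these bounds are at most $2\kappa^{C_2/m}$. For $m<C_2$, a single level gives $\kappa(TAT^t)\le\kappa^2\le\kappa^{2C_2/m}$. ■

### 6.2 Condition numbers close to one

**THEOREM 6.2** *For every SPD matrix $A$ and $0<\varepsilon\le1$, there is an ordered partition into at most $C\varepsilon^{-2}\log^C(3/\varepsilon)\log(2\kappa)$ levels for which (2) satisfies $\kappa(TAT^t)\le1+\varepsilon$.*

*Proof* Subdividing one level does not affect the other pivots. Suppose a pivot satisfies $\|\widehat S-I\|\le\delta\le1/8$. By Theorem 3.2, its level splits into at most $C\delta^{-2}$ classes $J$ with $\|\widehat S_{JJ}-I\|\le\delta^2$.

Order these classes arbitrarily. Up to scaling, each new pivot is $\widehat S_{JJ}-E$, with $0\preceq E\preceq\delta^2(1-\delta)^{-1}I$. After scaling to unit diagonal, it is within $3\delta^2$ of $I$.

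Theorem 5.1 provides pivots with $\|\widehat S-I\|\le2/99$. Define $\delta_s$ by $3\delta_s=\varepsilon^{2^{-s}}$, and let $k\ge0$ be least with $\delta_k\ge2/99$. Then $2^k\le C\log(3/\varepsilon)$, and $\delta_s\le1/8$ for $1\le s\le k$.

Subdivide successively with $\delta_k,\dots,\delta_1$. Each original level yields at most

$$\prod_{s=1}^kC\delta_s^{-2}\le(9C)^k\varepsilon^{-2}$$

levels. Their scaled pivots are within $\delta_0=\varepsilon/3$ of $I$, and $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ■

## 7. Worst-case matrices

For $s>1$, put

$$\phi(s)=\log\frac{(s+1)^2}{4s}=-\log\Bigl(1-\Bigl(\frac{s-1}{s+1}\Bigr)^2\Bigr).$$

**THEOREM 7.1** *Let $\kappa,K>1$ and $m<\phi(\sqrt\kappa)/\phi(K)$. There is an SPD matrix $A$ with $\kappa(A)\le\kappa$ such that every regular $T$ with at most $m$ levels, in any ordering, has $\kappa(TAT^t)>K$.*

*Proof* Choose $y\in(0,1)$ with $m\phi(K)<-\log(1-y)<\phi(\sqrt\kappa)$. Let $G$ be a standard Gaussian $d\times n$ matrix with $n=\lfloor yd\rfloor$, and put $A=G^tG/d$. As $d\to\infty$, $\kappa(A)$ converges in probability to $((1+\sqrt y)/(1-\sqrt y))^2<\kappa$ [15].

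For a fixed set $J$, $\det A_{JJ}$ is distributed as a product of independent variables $\chi^2_{d-k}/d$, $0\le k<|J|$. The function $t\mapsto\log\mathbb E(\chi^2_\nu)^t$ has second derivative $\psi'(\nu/2+t)$, where $\psi$ is the digamma function. In our range of $\nu$, this is $O(1/d)$ for $|t|\le d^{2/3}$. Here the implied constants may depend on $y$.

By Chernoff's bound, $\log\det A_{JJ}$ deviates from its mean by more than $d^{3/4}$ with probability at most $2\exp(-d^{17/12}+O(d^{4/3}))$. A union bound shows that, with probability tending to one, all sets $J$ satisfy

$$\log\det A_{JJ}=\sum_{k<|J|}\log(1-k/d)+O(d^{3/4}). \tag{15}$$

Fix such a matrix with $\kappa(A)\le\kappa$, and suppose that $\kappa(TAT^t)\le K$. Consider a level occupying positions $a+1,\dots,b$, with pivot $S$. By Lemma 2.1(ii), $\kappa^*(S)\le K$.

Let $s=\lceil d^{7/8}\rceil$. If $b-a>s$, split the level into two parts, the second of size $s$. Wielandt's inequality [16] states that

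$$(x|Sz)^2\le\Bigl(\frac{K-1}{K+1}\Bigr)^2(x|Sx)(z|Sz)$$

for orthogonal $x,z$ when $\kappa(S)\le K$. For vectors with disjoint supports, this assertion is invariant under diagonal scaling. It therefore gives

$$S_{22}-S_{21}S_{11}^{-1}S_{12}\succeq e^{-\phi(K)}S_{22}.$$

Taking determinants and using (15),

$$s\,\phi(K)\ge\sum_{k=0}^{s-1}\log\frac{d-a-k}{d-b+s-k}-O(d^{3/4}).$$

Hence $\log\frac{d-a}{d-b}\le\phi(K)+o(1)$. This also holds when $b-a\le s$, since the left side is then $o(1)$.

Summing over the levels gives $-\log(1-y)\le m\phi(K)+o(1)$, a contradiction for large $d$. ■

**COROLLARY 7.2** *Let $m(\kappa,K)$ be the least $m$ such that every SPD matrix, of any order and with condition number at most $\kappa$, has a preconditioner with at most $m$ levels and $\kappa(TAT^t)\le K$. For $2\le K\le\kappa$,*

$$c\,\frac{\log\kappa}{\log K}\le m(\kappa,K)\le C\,\frac{\log\kappa}{\log K}.$$

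*For $\kappa\ge2$ and $0<\varepsilon\le1$,*

$$c\,\varepsilon^{-2}\log\kappa\le m(\kappa,1+\varepsilon)\le C\varepsilon^{-2}\log^C(3/\varepsilon)\log\kappa.$$

*Proof* The upper bounds follow from Theorem 6.1 when $K\ge4$, and from Theorem 6.2 otherwise. For the lower bounds, use Theorem 7.1 with $\phi(\sqrt\kappa)\ge c\log\kappa$, $\phi(K)\le\log K$ and $\phi(1+\varepsilon)\le\varepsilon^2/4$. ■

### 7.1 Observations

Theorem 6.2 contains the paving theorem in qualitative form. Let $E$ be a symmetric contraction with zero diagonal, and take $A=I+tE$ and $\varepsilon=t^2$ for small $t$. The pivot of a level $J$ is $I+tE_{JJ}+O(t^2)$, so $\|E_{JJ}\|=O(t)$. Any proof of Theorem 6.2 therefore also yields a solution of the Kadison–Singer problem.

The constants obtained here are very large, and the construction is not proposed as a practical ordering. Its only non-constructive ingredients are Theorems 3.1 and 3.2. Polynomial-time algorithms for Kadison–Singer partitions have recently appeared [17], but we have not analysed the cost of using them here. We also leave open whether the power of $\log(3/\varepsilon)$ in Theorem 6.2 can be removed.
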